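# Markov Games with Decoupled Dynamics: Approximation Threshold and Time Complexity for a Fixed Number of Agents under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much welfare can be reached efficiently in finite-horizon Markov games with decoupled dynamics, local policies and a fixed number $n\ge2$ of agents. For dynamic covering games with arbitrary local dynamics and covered sets, the known price of anarchy guarantee is $1-1/e$, and standard rounding reaches $1-(1-1/n)^n$ in polynomial time. We prove that, under the Exponential Time Hypothesis (ETH), no larger constant can be reached in time $M^{O(H^{1-\gamma})}$ for any $\gamma>0$. Here $M$ is the input size and $H\le M$ is the horizon. Time $M^{O(H)}$ suffices for every constant ratio below $1$, so the ratio is exact and the exponent is nearly exact. For two agents the threshold is $3/4$. The lower bound extends to every fixed finite welfare rule, with its correlation gap as the threshold. It also shows that, under ETH, no polynomial-time algorithm improves the guarantee $\lambda/(1+\mu)$ for two-agent smooth Markov potential games.

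## I. INTRODUCTION

In robot teams and sensor networks, each agent often has its own dynamics and is tied to the others only through a common objective. Zhang, Zhang, Konda, Ferguson, Marden and Li [1] model such systems as Markov games with decoupled dynamics. Extending [2], they show that $(\lambda,\mu)$-smooth stage rewards give a price of anarchy (PoA) of at least $\lambda/(1+\mu)$. Their algorithm MA-SPI learns an approximate Nash equilibrium (NE) of a Markov potential game (MPG) under an exploration assumption. With Gairing's rewards [3], this secures a $1-1/e$ fraction of the optimal welfare in a dynamic covering game. Later work extends equilibrium learning to partial observations and online play [4], [5]. We ask how far the welfare guarantees can be raised by any efficient method.

When the number of agents is part of the input, static results answer this question. Beating $1-1/e$ for coverage is NP-hard [6], and similar thresholds hold for concave coverage [7]. These results say nothing about a small team, such as the three agents simulated in [1]. For fixed $n$, both the static problem and the centralized dynamic problem are solvable exactly in polynomial time.

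Two lower bounds come closest to our setting.

- Exact planning for two agents with independent transitions is NP-complete [8]. This does not exclude an approximation scheme.
- Two-player free games are one-step problems with independent types and an arbitrary payoff table. Under ETH, approximating them additively takes quasi-polynomial time, and quasi-polynomial time suffices [9].

Neither gives constant-factor hardness for covering. Indeed, we show that covering with fixed $n$ and bounded horizon has an approximation scheme. Any such hardness has to come from the horizon.

**Our Contributions:** Fix $n\ge2$ and a finite welfare rule $f$, and let $\kappa(f)$ be its correlation gap [10]. The ratio $\kappa(f)$ is reached in polynomial time by a standard argument, which Fujii [11] uses for one-step Bayesian games. Our main result (Theorem 2) is that, under ETH, a ratio $\kappa(f)+\epsilon$ cannot be reached in time $M^{O(H^{1-\gamma})}$, nor in time $\exp(M^{c_0/\log\log M})$ for some $c_0>0$. This holds with a single resource. It holds both for deterministic transitions with random initial states and for dynamics that satisfy the exploration assumption of [1]. For covering games and single-resource games, Theorem 1 gives a nearly matching approximation scheme with running time $M^{O(H)}$.

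We derive conditional limits on smoothness guarantees and on reward design (Corollaries 1 and 2). The hard covering instances use large sensing footprints. With deterministic transitions and bounded footprints, we give an approximation scheme that is polynomial for every horizon (Proposition 1).

The main step of the reduction makes the clock enumerate all challenge sequences of a sumcheck-type protocol, while an agent's state holds only the current branch. The algebra is that of sumcheck [12] and of the quotient identity in [13]. The final gadget is a version of Feige's partition systems [6]. Recursive encodings that can be read with little memory also appear in stream-decodable codes [14]. Those decoders rely on hidden randomness, whereas a policy here sees the whole state that constrains it.

## II. PROBLEM SETTINGS AND PRELIMINARIES

### A. Games generated by a welfare rule

Agent $i\in[n]$ has finite state and action sets $\mathcal S_i,\mathcal A_i$, an initial distribution $\rho_i$, and kernels $P_{i,h}(\cdot\mid s_i,a_i)$ for $h\in[H]$. Initial states and transition noise are independent across agents. A *local policy* draws $a_{i,h}\sim\pi_{i,h}(\cdot\mid s_{i,h})$ independently for each agent.

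**Definition 1 ($f$-game).** A *welfare rule* is a rational-valued function $f:X_1\times\dots\times X_n\to[0,1]$ on a product $X$ of finite sets, not identically zero. An *$f$-game* has resources $e\in E$, weights $w_{e,h}\ge0$ and *tags* $\ell_{i,e,h}:\mathcal S_i\to X_i$. Its stage welfare and total welfare are
$$v_h(s)=\sum_{e\in E}w_{e,h}\,f\big(\ell_{1,e,h}(s_1),\dots,\ell_{n,e,h}(s_n)\big),\qquad W(\pi)=\mathbb E^\pi\sum_{h=1}^Hv_h(s_h).$$
A *covering game* has $X_i=\{0,1\}$ and $f=\mathrm{OR}$. The tag then says whether the agent covers the resource.

Let $\mathrm{OPT}$ be the largest welfare of a local policy. An algorithm *reaches ratio* $r$ if it always outputs a local policy with $W\ge r\cdot\mathrm{OPT}$. Given stage rewards $r_{i,h}(s,a)\in[0,1]$, the PoA is the least welfare of an NE in local policies, divided by $\mathrm{OPT}$. Following [1], the game is an MPG if every stage game has an exact potential. It is $(\lambda,\mu)$-smooth if, for all $h,s,a,s^\star,a^\star$,
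$$\sum_i\big[r_{i,h}(s,a)-r_{i,h}(s_i^\star,s_{-i},a_i^\star,a_{-i})\big]\le(1+\mu)v_h(s)-\lambda v_h(s^\star).\tag{1}$$

The learning guarantee of [1] is polynomial in $1/c$ under the following condition. We impose it only where stated.

**Assumption 1 (Sufficient exploration).** Under every local policy, $\Pr(s_{i,h}=s)>c$ for all $i$, $h$ and $s\in\mathcal S_i$.

**Remark 1 (Computational model).** The number $n$, the rule $f$ and all accuracy parameters are constants, and $O(\cdot)$ may depend on them. The input lists all rational tables for every step. Its length is $M$, so $H\le M$. We write $R$ for the largest support size of any $\rho_i$.

### B. Other preliminaries

For a distribution $\nu$ on $X$, write $f(\nu)=\mathbb E_\nu f$, and let $\nu^\otimes$ be the product of its marginals.

**Definition 2 (Correlation gap).** $\displaystyle\kappa(f)=\inf_{\nu:\,f(\nu)>0}f(\nu^\otimes)/f(\nu)$.

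Point masses show that $\kappa(f)\le1$.

We use ETH in the form that 3SAT with $N$ clauses has no deterministic $2^{o(N)}$-time algorithm [15].

A *label cover* instance has left and right vertices, labels $[K]$, and a list of constraints $C=(u,u',Q_C)$. Here $u$ is a left vertex, $u'$ is a right vertex, and $Q_C\subseteq[K]^2$ is the set of allowed label pairs.

**Fact 1 (Moshkovitz and Raz [16]).** *For every constant $\zeta>0$ there are a constant $K$ and a polynomial-time reduction from 3SAT with $N$ clauses to label cover with at most $N^{1+o(1)}$ constraints. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise, every labeling satisfies at most a $\zeta$ fraction.*

We may assume that every $Q_C$ is nonempty. An empty one proves unsatisfiability, and we then substitute the two-vertex instance with constraints $\{(j,j)\}$ for $j\in[K]$, taking $K\ge1/\zeta$.

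## III. THE CORRELATION GAP AND APPROXIMATION ALGORITHMS

The first lemma is standard. Part (a) goes back to [17].

**Lemma 1.** *(a) For every joint policy, possibly centralized and history dependent, some local policy gives every $s_{i,h}$ the same distribution. (b) A local policy can be made deterministic in polynomial time without decreasing $W$.*

*Proof.* (a) The numbers $d_{i,h}(s,a)=\Pr(s_{i,h}=s,a_{i,h}=a)$ satisfy
$$\sum_ad_{i,1}(s,a)=\rho_i(s),\qquad\sum_ad_{i,h+1}(s',a)=\sum_{s,a}P_{i,h}(s'\mid s,a)\,d_{i,h}(s,a).\tag{2}$$
By induction on $h$, any nonnegative solution of (2) is reproduced by the local policy $\pi_{i,h}(a\mid s)\propto d_{i,h}(s,a)$.

(b) With the other policies fixed, agent $i$ faces an MDP with rewards $\mathbb E\,v_h(s_i,s_{-i,h})$. Replace each agent's policy in turn by a deterministic optimal policy of this MDP. ∎

**Theorem 1.** *Fix $n$, $f$ and $\epsilon>0$.*

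*(a) Ratio $\kappa(f)$ can be reached in polynomial time, even relative to the centralized optimum.*

*(b) Ratio $1-\epsilon$ can be reached in time $M^{O(H)}$ for covering games, and for $f$-games with one resource.*

*(c) If transitions are deterministic, an optimal local policy can be found in time $M^{O(R)}$.*

*Proof of (a).* Solve the centralized MDP, which has at most $M^n$ states. Compute its marginals and apply Lemma 1(a). If the tags of resource $e$ at step $h$ had joint law $\nu$, they now have law $\nu^\otimes$, because the agents are independent. Sum the inequalities $f(\nu^\otimes)\ge\kappa(f)f(\nu)$ with weights $w_{e,h}$. ∎

Parts (b) and (c) are proved in the Appendix.

## IV. LOWER BOUNDS FOR A FIXED NUMBER OF AGENTS

### A. Time complexity

**Theorem 2.** *Fix $n\ge2$, $f$ and $\epsilon>0$. Consider deterministic algorithms that reach ratio $\kappa(f)+\epsilon$ on $f$-games with one resource and deterministic transitions.*

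*(a) None runs in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*

*(b) Under ETH, there is $c_0>0$ such that none runs in time $\exp(M^{c_0/\log\log M})$.*

*(c) Under ETH, none runs in time $M^{O((H+R)^{1-\gamma})}$, for any $\gamma\in(0,1)$.*

*The same statements hold, with $H$ in place of $H+R$, if deterministic transitions are replaced by Assumption 1 with $1/c=O(M^2)$.*

The theorem follows from a gap reduction whose soundness covers more than local policies. Call a policy *ordered* if agent $i$'s action is a function of a shared random seed and of the past and present states of agents $1,\dots,i$.

**Theorem 3.** *Fix $n\ge2$, $f$, a rational $\delta\in(0,1)$, and a distribution $\nu$ on $X$ with dyadic rational probabilities. A 3SAT formula with $N$ clauses can be transformed, in time polynomial in $N+M$, into an $f$-game of size $M$ with one resource of weight $1$, such that:*

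- *if the formula is satisfiable, then $\mathrm{OPT}\ge(f(\nu)-\delta)H$;*
- *otherwise, every ordered policy has $W\le(f(\nu^\otimes)+\delta)H$.*

*All agents have the same time-homogeneous dynamics. Either size bound below can be combined with either kind of dynamics.*

- *(S1) $M\le N^{O(\log\log N)}$.*
- *(S2) $H\le N^{1+o(1)}$ and $\log M\le N^{o(1)}$.*
- *(D1) Transitions are deterministic and $R\le N^{1+o(1)}$.*
- *(D2) Assumption 1 holds with $1/c=O(M^2)$.*

*Proof of Theorem 2.* Write $\kappa=\kappa(f)$ and assume $\epsilon\le1$. By continuity, there is a dyadic $\nu$ with $f(\nu)>0$ and $f(\nu^\otimes)\le(\kappa+\epsilon/2)f(\nu)$. Choose a rational $\delta$ with $0<\delta\le\epsilon f(\nu)/8$. Since $\kappa+\epsilon\le2$,
$$(\kappa+\epsilon)(f(\nu)-\delta)>f(\nu^\otimes)+\delta.\tag{3}$$
So we can decide satisfiability by running the algorithm on the game of Theorem 3 and evaluating its output. Evaluation takes time polynomial in $M$ and the output length.

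Part (a) follows from (S1). For (b), let $M\le N^{c_1\log\log N}$ and $c_0=1/(2c_1)$. Then $M^{c_0/\log\log M}=O(\sqrt N)$, so 3SAT would be decided in time $2^{o(N)}$. For (c), (S2) gives total time $\exp(N^{1-\gamma+o(1)})$. The last sentence of the theorem follows by using (D2) in place of (D1). ∎

**Remark 2.** The proof also applies to algorithms that output tables $\pi_{i,h}(\cdot\mid s_1,\dots,s_i)$. Thus observing neighbors along an acyclic graph does not help to pass $\kappa(f)$, even against the local optimum. Under the randomized versions of the hypotheses, the proof applies to randomized algorithms. These include learning algorithms, whose samples can be simulated from the tables.

### B. Consequences for smoothness and reward design

On a smooth MPG that satisfies Assumption 1, the results of [1] give welfare $\frac{\lambda}{1+\mu}\mathrm{OPT}$ up to a small additive error. This factor is the best possible for efficient algorithms, already with two agents.

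**Corollary 1.** *Let $\lambda>0$ and $\mu\ge0$ be rational, with $\omega=\lambda/(1+\mu)<1$, and let $\epsilon>0$. Consider two-agent $(\lambda,\mu)$-smooth MPGs that satisfy Assumption 1 with $1/c=O(M^2)$. The conditional lower bounds of Theorem 2, with $H$ in part (c), hold for reaching ratio $\omega+\epsilon$ on this class.*

*Proof.* Take $X_1=X_2=[d]$ with $d\ge2/\epsilon$, and $f(x_1,x_2)=\omega+(1-\omega)\mathbf 1\{x_1=x_2\}$. The uniform distribution on the diagonal gives $\kappa(f)\le\omega+\epsilon/2$.

In the games of Theorem 3, set $r_{1,h}=r_{2,h}=v_h/2$. This is an MPG. Since $\omega\le v_h\le1$, the left side of (1) is at most
$$v_h(s)-\omega\le(1+\mu)(v_h(s)-\omega)\le(1+\mu)v_h(s)-\lambda v_h(s^\star).$$
Apply the proof of Theorem 2 with $\epsilon/2$. ∎

A *reward design* maps an $f$-game, including its dynamics, to rational reward tables. The negative half of the next result uses Roughgarden's method for turning hardness into PoA bounds [18].

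**Corollary 2.** *Fix $n\ge2$, $f$ and $\epsilon>0$. Some polynomial-time reward design always produces an MPG with $\mathrm{PoA}\ge\kappa(f)$. None always produces an MPG with $\mathrm{PoA}\ge\kappa(f)+\epsilon$, unless $\mathrm{coNP}\subseteq\mathrm{NTIME}(N^{O(\log\log N)})$.*

*Proof.* Compute a deterministic $\pi$ from Theorem 1(a) and Lemma 1(b), and set $r_{i,h}=\mathbf 1\{a_i=\pi_{i,h}(s_i)\}$. The sum of these rewards is a potential, and every NE follows $\pi$ almost surely.

For the second claim, apply the design to the game of Theorem 3 under (S1), with $\nu$ and $\delta$ as in (3). A deterministic NE exists: take a maximizer of the total potential among deterministic policies. It can be verified in polynomial time by solving $n$ MDPs. By (3), a deterministic NE with $W\le(f(\nu^\otimes)+\delta)H$ exists if and only if the formula is unsatisfiable. It is therefore a certificate of unsatisfiability. ∎

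## V. PROOF OF THEOREM 3

Each agent starts with its own random constraint and chooses labels that satisfy it. It then spells out a long word that its dynamics tie to those labels. A satisfying labeling lets all agents spell the same word. If there is no good labeling, any two agents differ in almost every position. The tags turn agreement into $\nu$ and disagreement into $\nu^\otimes$.

Choose a constant $\eta\le\delta/(2n^2)$ such that $4/\eta$ is a positive integer. Apply Fact 1 with $\zeta=\eta^3/32$, and let $N'$ be the number of constraints. After isolated vertices are deleted, each side has at most $N'$ vertices.

Let $k\ge2$ and $m\ge1$ satisfy $k^m\ge N'$. They are fixed in Step 4. Let $2^d$ be a common denominator of $\nu$, and let $q$ be the least power of two with
$$q\ge\max\{K,\ 2^d,\ 8km/\eta^2\}.\tag{4}$$
Write $\mathbb F=\mathbb F_q$ and regard $[K]$ as a subset of $\mathbb F$. Fix $I\subseteq\mathbb F$ with $|I|=k$. Identify the vertices on each side with distinct points of $I^m$.

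**Step 1: words that commit to one label.** For $u\in I^m$ and $\alpha\in\mathbb F$, a *$(u,\alpha)$-word* is a function $Y:\mathbb F^m\to\mathbb F$ of the form
$$Y(b)=\alpha+\sum_{j=1}^m(b_j-u_j)\,g_{j,b_{<j}}(b_j).\tag{5}$$
Here $b_{<j}=(b_1,\dots,b_{j-1})$, and each $g_{j,b_{<j}}$ is a univariate polynomial of degree at most $k-2$. Its dependence on $b_{<j}$ is arbitrary.

**Lemma 2.** *(a) For every $z:I^m\to\mathbb F$, there is one function $\tilde z:\mathbb F^m\to\mathbb F$ that is a $(u,z(u))$-word for every $u\in I^m$.*

*(b) If $\alpha\ne\beta$, a $(u,\alpha)$-word and a $(u,\beta)$-word agree on at most an $\eta^2/8$ fraction of $\mathbb F^m$.*

*Proof.* (a) Let $\tilde z$ be the polynomial of degree less than $k$ in each variable that interpolates $z$. Set
$$g_{j,b_{<j}}(x)=\frac{\tilde z(b_{<j},x,u_{>j})-\tilde z(b_{<j},u_j,u_{>j})}{x-u_j}.$$
The numerator vanishes at $x=u_j$, so this is a polynomial of degree at most $k-2$. The sum in (5) telescopes to $\tilde z(b)-z(u)$.

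(b) Draw $b$ uniformly. Let $\Delta_j$ be the difference of the two expressions (5), each truncated after the $j$th summand. Then $\Delta_0=\alpha-\beta\ne0$. Given $b_{<j}$, the quantity $\Delta_j$ is a polynomial in $b_j$ of degree at most $k-1$, and its value at $u_j$ is $\Delta_{j-1}$. If $\Delta_{j-1}\ne0$, it has at most $k-1$ roots. Hence $\Pr(\Delta_m=0)\le m(k-1)/q\le\eta^2/8$. ∎

**Step 2: agreement yields a labeling.** Call a pair $(Y,Y')$ *valid for* $C=(u,u',Q_C)$ if $Y$ is a $(u,\alpha)$-word and $Y'$ is a $(u',\alpha')$-word for some $(\alpha,\alpha')\in Q_C$. For arbitrary functions $y,y':\mathbb F^m\to\mathbb F$, define
$$\mathrm{agr}_C(y,y')=\max_{(Y,Y')\text{ valid for }C}\ \Pr_b\big[Y(b)=y(b)\text{ and }Y'(b)=y'(b)\big].$$

**Lemma 3.** *If the formula is unsatisfiable, then $\mathbb E_C\,\mathrm{agr}_C(y,y')\le\eta$ for all $y,y'$, where $C$ is a uniformly random constraint.*

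*Proof.* For a left vertex $u$, let $\Lambda(u)$ be the set of $\alpha\in[K]$ such that some $(u,\alpha)$-word agrees with $y$ on more than an $\eta/2$ fraction of points. Define $\Lambda'(u')$ from $y'$ in the same way.

Every list has fewer than $4/\eta$ elements. Otherwise, take $4/\eta$ labels from one list, together with their agreement sets. By Lemma 2(b), any two of these sets intersect in measure at most $\eta^2/8$. Their union would then have measure greater than
$$\frac4\eta\cdot\frac\eta2-\frac12\Big(\frac4\eta\Big)^2\frac{\eta^2}8=1.$$

Suppose that $\mathbb E_C\,\mathrm{agr}_C>\eta$. Then more than an $\eta/2$ fraction of the constraints have $\mathrm{agr}_C>\eta/2$. For each of these, $Q_C$ meets $\Lambda(u)\times\Lambda'(u')$. Label every vertex independently and uniformly from its list, or arbitrarily if the list is empty. The expected satisfied fraction exceeds $(\eta/2)(\eta/4)^2=\zeta$, contradicting Fact 1. ∎

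**Step 3: the game.** Identify $\mathbb F^2$ with the field $\mathbb F_{q^2}$ as a set. Let $\Theta$ be the set of polynomials of degree less than $n$ over $\mathbb F_{q^2}$. For uniform $\theta\in\Theta$, the values at any $n$ distinct points are independent and uniform. By (4), there is a map $\psi=(\psi_1,\dots,\psi_n):\mathbb F_{q^2}\to X$ that sends the uniform distribution to $\nu$.

List the $T=q^{m+2n}$ tuples $(b_1,\dots,b_m,\theta)\in\mathbb F^m\times\Theta$ in lexicographic order, and write $(b(t),\theta(t))$ for the $t$th. Put $H=T+1$. Every agent has the following MDP.

- *States.* A state is $(t,C,\alpha,\alpha',g,g')$. It holds a clock $t\in\{0,\dots,T\}$, a constraint $C$, two elements of $\mathbb F$, and two $m$-tuples of polynomials of degree at most $k-2$. Initially $C$ is uniform and all other entries are zero.
- *Actions.* An action proposes new values of $(\alpha,\alpha',g,g')$.
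- *Transition from $t=0$.* The clock becomes $1$, $C$ is kept, and the proposal is adopted. A proposed pair outside $Q_C$ is replaced by a fixed element of $Q_C$.
- *Transition from $1\le t<T$.* The clock advances, and $C,\alpha,\alpha'$ are kept. The proposed $g_j,g'_j$ are adopted exactly for those $j$ with $b(t+1)_{<j}\ne b(t)_{<j}$. The other polynomials are kept.
- States with $t=T$ are absorbing.

A state with $t\ge1$, $b=b(t)$ and $C=(u,u',Q_C)$ displays the *symbol*
$$\sigma=\Big(\alpha+\sum_j(b_j-u_j)g_j(b_j),\ \ \alpha'+\sum_j(b_j-u'_j)g'_j(b_j)\Big)\in\mathbb F^2.$$
Agent $i$'s tag in this state is $\psi_i(\theta(\sigma))$, where $\theta=\theta(t)$. Tags at $t=0$ are arbitrary.

The clock values that share a prefix $b_{<j}$ form an interval, and $g_j,g'_j$ cannot change within it. So along any trajectory of agent $i$, the symbol is a function $\sigma_i(b)$ of $b$ alone. This function is a valid pair for the agent's constraint $C_i$. Conversely, given one valid pair for each constraint, a local policy that reads only $(t,C)$ produces them. It proposes the required labels and the polynomials for the next clock value.

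Fix the trajectories and a point $b$. Average the stage welfare over the $q^{2n}$ steps that belong to $b$. By the choice of $\Theta$ and $\psi$, this average is
$$\begin{cases}f(\nu)&\text{if }\sigma_1(b)=\dots=\sigma_n(b),\\ f(\nu^\otimes)&\text{if }\sigma_1(b),\dots,\sigma_n(b)\text{ are pairwise distinct},\\ \text{at most }1&\text{otherwise.}\end{cases}\tag{6}$$
Note also that $H\ge q\ge4/\delta$.

*Satisfiable formula.* Let $z,z'$ be a satisfying labeling of the two sides, extended arbitrarily to $I^m$. By Lemma 2(a), the pair $(\tilde z,\tilde z')$ is valid for every constraint. Let every agent produce it. Then (6) gives
$$W\ge Tf(\nu)\ge(f(\nu)-\delta/2)H.$$

*Unsatisfiable formula.* Take any ordered policy and any $j<i$. The trajectory of agent $j$ is determined by the shared seed and $C_1,\dots,C_j$, so $\sigma_j$ is independent of $C_i$. Since $\sigma_i$ is valid for $C_i$, Lemma 3 gives
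$$\mathbb E\Pr_b[\sigma_i(b)=\sigma_j(b)]\le\mathbb E\,\mathrm{agr}_{C_i}(\sigma_j)\le\eta.$$
By (6) and a union bound over pairs of agents,
$$W\le1+T\Big(f(\nu^\otimes)+\tbinom n2\eta\Big)\le(f(\nu^\otimes)+\delta/2)H.$$

**Step 4: exploration and size.** The game above satisfies (D1), with $R\le N'$.

For (D2), replace each of the $nH$ state draws, including the initial ones, by a uniform state with probability $\delta/(2nH)$, independently. With probability at least $1-\delta/2$, no replacement occurs. So the welfare of every policy changes by at most $\delta H/2$, and both bounds of the theorem still hold. Each state now has probability at least $\delta/(2nH|\mathcal S_i|)$ at each step. Assumption 1 therefore holds with $c=\delta/(4nM^2)$.

In both versions, $q=O(km)$ and
$$H=q^{m+2n}+1,\qquad|\mathcal A_i|=q^{2+2(k-1)m},\qquad|\mathcal S_i|=HN'|\mathcal A_i|.$$
Hence $\log M=O(\log N'+km\log q)$, and the tables can be written in time polynomial in $M$.

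For (S1), take $k=2$ and $m=\lceil\log_2(N'+1)\rceil$. Then $q=O(\log N)$ and $\log M=O(\log N\log\log N)$.

For (S2), take $m=\lceil\sqrt{\log_2(N'+1)}\,\rceil$ and $k=2^m$. Then
$$\log_2H\le(m+2n)(m+\log_2m+O(1))\le(1+o(1))\log_2N,$$
and $\log M\le2^{O(\sqrt{\log N})}=N^{o(1)}$. ∎

## VI. APPLICATION TO THE DYNAMIC COVERING GAME

### A. The threshold

**Corollary 3.** *Fix $n\ge2$ and a constant $r<1$, and consider $n$-agent covering games. If $r\le1-(1-1/n)^n$, ratio $r$ can be reached in polynomial time. Otherwise it can be reached in time $M^{O(H)}$ but, under ETH, not in time $M^{O(H^{1-\gamma})}$ for any $\gamma\in(0,1)$.*

*Proof.* By Theorems 1 and 2, it suffices to compute $\kappa(\mathrm{OR})$. Let $\nu$ have marginal probabilities $p_i$ with sum $x$. Then $f(\nu)\le\min(1,x)$. The AM–GM inequality, followed by concavity and monotonicity in $x$, gives
$$f(\nu^\otimes)\ge1-(1-x/n)^n\ge\big(1-(1-1/n)^n\big)\min(1,x).$$
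Equality holds throughout when $\nu$ is uniform on the unit vectors. ∎

So in polynomial time the guarantee $1-1/e\approx0.632$ can be raised to $3/4$ for two agents and to $19/27\approx0.704$ for three. Under ETH it can be raised no further.

**Remark 3.** Stage-wise smoothness cannot certify $3/4$, whatever the rewards. Take two agents and one resource of weight $1$. For each agent, fix one covering and one non-covering state-action pair, written $1$ and $0$. Let $(s,s^\star)$ be uniform on
$$(00,10),\ (00,01),\ (10,01),\ (01,10),\ (11,10),\ (11,01).$$
For each $i$, the profile $(s_i^\star,s_{-i})$ has the same law as $s$. Averaging (1) gives $0\le\frac23(1+\mu)-\lambda$. Smoothness therefore stops at $2/3$, the two-agent value in [3].

### B. Bounded sensing footprints

The *footprint* $D$ of a covering game is the largest number of states from which one agent covers a given resource at a given step. A $3\times3$ sensing window on a grid has $D=9$. The instances of Theorem 3 have large footprints. For deterministic transitions, hardness requires this.

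**Proposition 1.** *Fix $n$ and $\epsilon>0$. For covering games with deterministic transitions and arbitrary initial distributions, ratio $1-\epsilon$ can be reached in time $M^{O(D)}$, for every horizon.*

The proof is in the Appendix.

## VII. CONCLUSIONS AND FUTURE WORKS

Under ETH, the correlation gap is the exact limit of polynomial-time coordination for every fixed number $n\ge2$ of agents and every finite welfare rule. For covering games and single-resource games, passing this limit requires an exponent almost linear in the horizon, and a linear exponent already gives near-optimal welfare.

Two questions remain open. First, our smallest reduction has size $N^{O(\log\log N)}$, so we do not prove NP-hardness. Second, the hard instances use large footprints and transitions that are not nearest-neighbor moves. With bounded footprints and noisy moves, as in the experiment of [1], we do not know whether polynomial time can pass $1-(1-1/n)^n$.

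## APPENDIX

**Notations:** We take $\epsilon\in(0,1)$ rational. Whenever an algorithm enumerates guesses, it evaluates the resulting policies and returns the best one.

In a covering game, let $x=(e,h)$ range over resource-step pairs, and let $p_{i,x}$ be the probability that agent $i$ covers $x$. The attainable vectors $p_i$ form a polytope $\mathcal P_i$, a linear image of the nonnegative solutions of (2). Write
$$W(p)=\sum_xw_x\Big(1-\prod_i(1-p_{i,x})\Big),\qquad L(p_i)=\sum_xw_xp_{i,x},\qquad\|p_i\|^2=\sum_xw_xp_{i,x}^2.$$
Every $p_i\in\mathcal P_i$ satisfies $\|p_i\|^2\le L(p_i)\le\mathrm{OPT}$. On the unit cube,
$$w_x\Big(1-\sum_{j\ne i}p_{j,x}\Big)\le\frac{\partial W}{\partial p_{i,x}}\le w_x.\tag{7}$$

### A. Proof of Theorem 1(b)

*Covering games.* We enumerate small samples, in the spirit of [19]. Let $p^\star$ be optimal and let $\beta=\lceil9n^4/\epsilon^2\rceil$. Average the coverage vectors of $\beta^2$ independent trajectories of agent $i$ under the optimal policy. The average $\hat p_i$ satisfies $\mathbb E\|\hat p_i-p_i^\star\|^2\le L(p_i^\star)/\beta^2$. So some $\beta^2$ state sequences give
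$$\|\hat p_i-p_i^\star\|^2\le\mathrm{OPT}/\beta^2.$$

Enumerate the at most $M^{n\beta^2H}$ choices of sequences. For each choice and each $i$, let $p_i$ maximize $L(p_i)-\beta\|p_i-\hat p_i\|^2$ over $\mathcal P_i$. This is a convex quadratic program with rational data, which can be solved exactly in polynomial time [20].

For the right choice, comparison with $p_i^\star$ gives
$$L(p_i)-\beta\|p_i-\hat p_i\|^2\ge L(p_i^\star)-\mathrm{OPT}/\beta.$$
Therefore $L(p_i)\ge L(p_i^\star)-\mathrm{OPT}/\beta$ and $\|p_i-\hat p_i\|^2\le2\,\mathrm{OPT}/\beta$. The triangle inequality gives $\|p_i-p_i^\star\|\le3\sqrt{\mathrm{OPT}/\beta}$.

Let $G(p)=\sum_iL(p_i)-W(p)$, and pass from $p^\star$ to $p$ one agent at a time. By (7) and the Cauchy–Schwarz inequality, agent $i$'s change moves $G$ by at most $(n-1)\sqrt{\mathrm{OPT}}\,\|p_i-p_i^\star\|$. Hence
$$W(p)\ge\Big(1-\frac n\beta-\frac{3n(n-1)}{\sqrt\beta}\Big)\mathrm{OPT}\ge\Big(1-\frac{3n^2}{\sqrt\beta}\Big)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}.$$

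*One resource and arbitrary $f$.* By Lemma 1(b), some optimal policy is deterministic. Under it, the probability that agent $i$ has a given tag at step $h$ is either $0$ or at least $2^{-MH}$. Round each nonzero probability down to a power of $1-\epsilon/n$. There are $O(H)$ probabilities, each with $O(MH)$ possible rounded values, so we can enumerate all $M^{O(H)}$ guesses.

For each guess, use linear programming to seek a nonnegative solution of (2) whose tag probabilities are at least the guessed ones. The right guess is feasible. The welfare is a polynomial of degree $n$ in the tag probabilities, with nonnegative coefficients. So the resulting policy has $W\ge(1-\epsilon/n)^n\,\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$. ∎

### B. Proof of Theorem 1(c)

Choose one feasible trajectory for each agent and each of its initial states. Every deterministic local policy gives such a choice. Conversely, every choice defines independent history-dependent policies, and Lemma 1(a) turns them into a local policy with the same welfare.

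The welfare of a choice is a sum over $h$ of terms that depend only on the at most $nR$ positions at step $h$. So the best choice is a longest path in a layered graph with at most $M^{nR}$ nodes per layer. By Lemma 1(b), it attains $\mathrm{OPT}$. ∎

### C. Proof of Proposition 1

Assume $D\ge1$ and let $\tau=1/\lceil n^2D/\epsilon\rceil$. Fix an optimal deterministic policy, and view each agent's distribution as mass moving along the transition graph. Initially all mass is *loose*. At each step, while some state holds loose mass at least $\tau$, bind mass $\tau$ there into a *token*.

A token never splits, because both the policy and the transitions are deterministic. Each agent creates at most $1/\tau$ tokens. The loose mass left at each state is less than $\tau$.

Enumerate the steps and states at which tokens are created. There are $M^{O(n/\tau)}=M^{O(D)}$ guesses. For each guess, solve two separate problems.

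1. For each agent, consider the nonnegative flows that have supply $\rho_i$, give up mass $\tau$ at each creation point, and retain at most $\tau$ at every state and step. By linear programming, maximize $L(l_i)$ over them, where $l_i$ is the coverage vector of the retained mass. Discard the guess if there is no such flow.
2. Choose a path for each token from its creation point, so as to maximize $W(t)$, where $t_i$ is the coverage vector of agent $i$'s tokens. Dynamic programming over the joint token positions takes time $M^{O(n/\tau)}$.

Together, the flow and the token paths solve (2). So $p=t+l$ is attained by a local policy. Put $U=W(t)+\sum_iL(l_i)$. Since $l_{i,x}\le D\tau$, integrating (7) from $t$ to $p$ gives
$$U\ge W(p)\ge U-\sum_i\sum_{j\ne i}\sum_xw_xl_{i,x}p_{j,x}\ge U-n^2D\tau\,\mathrm{OPT}\ge U-\epsilon\,\mathrm{OPT}.$$

The first inequality also applies to the decomposition of the optimal policy, so that decomposition has $U\ge\mathrm{OPT}$. For the right guess, the two problems maximize $U$ over a set that contains this decomposition. Therefore $W(p)\ge(1-\epsilon)\mathrm{OPT}$. ∎
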